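# A Compact Event-Based Model that Approximates the Time-Indexed Relaxation of the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-based Mixed-Integer Programming (MIP) models for the Resource-Constrained Project Scheduling Problem (RCPSP) stay small when the time horizon grows, but their linear programming (LP) relaxations are weak. Tesch (2017, 2020) ranks them as $IEE\succ SEE\succ OOE$ and places the pseudo-polynomial time-indexed model DDT above all three. We show that IEE and Tesch's strengthened SEE are in fact equally strong, and that their LP bound never exceeds the critical path length. We then introduce the *Grid Event-Based Model* (GEE). For $n$ jobs and $0<\varepsilon\le 1/4$, it adds $\mathcal O(n/\varepsilon^2)$ continuous variables to SEE, remains exact and strictly dominates IEE. Every fractional solution of GEE with horizon $T$ yields one of DDT with horizon at most $(1+\varepsilon)T$, in which no mean start time grows by more than $\varepsilon T$. A disjunctive version of GEE attains $1-\varepsilon$ times the best LP bound that DDT gives for any horizon. Unless $P=NP$, no formulation constructible in polynomial time avoids this loss. Finally, for approximating the DDT relaxation in the space of start times, the optimal exponent of $1/\varepsilon$ in the size is one, if polynomial factors in the numbers of jobs and resources are disregarded.

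## 1 Introduction

An instance of the RCPSP consists of non-preemptive jobs $\mathcal J=\{1,\dots,n\}$ with processing times $p_j\in\mathbb Z_{>0}$, acyclic precedence constraints $\mathcal P\subseteq\mathcal J\times\mathcal J$, and resources $k\in\mathcal R$ with capacities $R_k\in\mathbb Z_{>0}$. While it runs, job $j$ occupies $r_{jk}\in\{0,\dots,R_k\}$ units of resource $k$. We add a job $n+1$ of length and demand zero that succeeds all others, and write $\mathcal J^+,\mathcal P^+$ for the enlarged sets. A *schedule* is a vector $S\ge0$ with

$$S_i+p_i\le S_j\quad\forall (i,j)\in\mathcal P^+,\qquad \sum_{j:\,S_j\le\theta<S_j+p_j}r_{jk}\le R_k\quad\forall k\in\mathcal R,\ \theta\in\mathbb R .$$

The task is to minimize the makespan $S_{n+1}$, whose optimum we call $C^*$.

We write $i\prec j$ if $\mathcal P^+$ contains a path from $i$ to $j\neq i$. In that case $d_{ij}$ is the largest total processing time on such a path, not counting $j$. Two elementary lower bounds on $C^*$ are the critical path length $L_P=\max_i d_{i,n+1}$ and the energetic bound $B=\max_k\sum_j r_{jk}p_j/R_k$. Let $L=\max\{L_P,B\}$.

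**Time-Indexed Model.** The model DDT goes back to Pritsker et al. (1969) and Christofides et al. (1987); see Artigues (2017) for equivalent forms. It has a variable for every job and every time unit, so its size is exponential in the input length. Let $T^*$ be the smallest horizon for which its LP-relaxation is feasible. This is a destructive bound in the sense of Klein and Scholl (1999). It is at least the LP value of DDT for every feasible horizon, and serves as our benchmark.

**Event-Based Models.** Koné et al. (2011) assign jobs to a short sequence of variable time points. This gives the on-off model OOE and the start-end model SEE, whose statement was corrected by Artigues et al. (2013). Tesch (2017, 2020) strengthens both, introduces the interval model IEE and states the order $IEE\succ SEE\succ OOE$. To our knowledge, no stronger event-based model has been published since. The LP bound of IEE can be as small as $T^*/n$. With Tesch's time bound and energetic inequalities it is at least $T^*/2$, and this factor is tight (Section 2.3). All numbers of Tesch's statements below refer to the 2017 report.

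**Coarse Time Grids.** Grouping time units into intervals is an established way to shrink time-indexed models, see Hall et al. (1997). Boland et al. (2016) give an exact bucket model for one machine, with buckets no longer than the shortest job. Riedler et al. (2017) iteratively refine a bucket relaxation of a project scheduling problem. We know of no earlier compact RCPSP formulation that is guaranteed to come arbitrarily close to DDT.

**Contribution.** We first correct the known hierarchy. IEE projects exactly onto the strengthened SEE (Theorem 1), and neither has an LP bound above $L_P$ (Proposition 1). We then extend the hierarchy to

$$GEE\succ IEE\equiv SEE\succ OOE .$$

For $0<\varepsilon\le1/4$, the new model GEE has $\mathcal O(n^2+n/\varepsilon^2)$ variables, compared with $\Theta(n^3)$ for IEE. Our main result, Theorem 2, shows that its relaxation is as strong as that of DDT, up to an error of $\varepsilon T$ in the horizon and in the delay of the jobs. It uses a grid of $\mathcal O(1/\varepsilon^2)$ time points, however many jobs and resources there are. A disjunctive version has LP bound at least $(1-\varepsilon)T^*$ on every instance (Theorem 3). Proposition 4 and Theorem 4 show that the error cannot be removed at polynomial size, for the makespan bound conditionally and for start times unconditionally.

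**Outline.** Section 2 treats SEE, IEE and their relation to DDT. Section 3 presents GEE. Section 4 studies how small a formulation of this strength can be, and Section 5 concludes.

## 2 Start-End and Interval Event-Based Models

Let $\mathcal E=\{1,\dots,n\}$ and $\mathcal A=\{(e,f):1\le e<f\le n+1\}$. Event $e$ takes place at time $t_e$. We state the strengthened SEE in Tesch's equivalent cumulative form. The binary variables $X_{je}$ and $Y_{je}$ indicate that job $j$ has started, respectively ended, by event $e$. The model minimizes $t_{n+1}$ subject to

$$0=X_{j0}\le\dots\le X_{jn}=1,\quad 0=Y_{j1}\le\dots\le Y_{j,n+1}=1\qquad\forall j\in\mathcal J\tag{1}$$

$$Y_{j,e+1}\le X_{je}\qquad\forall j\in\mathcal J,\ e\in\mathcal E\tag{2}$$

$$\sum_{j\in\mathcal J}r_{jk}(X_{je}-Y_{je})\le R_k\qquad\forall k\in\mathcal R,\ e\in\mathcal E\tag{3}$$

$$t_e+p_j(Y_{jf}-X_{j,e-1})\le t_f\qquad\forall j\in\mathcal J,\ (e,f)\in\mathcal A\tag{4}$$

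$$X_{je}\le Y_{ie}\qquad\forall (i,j)\in\mathcal P,\ e\in\mathcal E\tag{5}$$

$$0\le t_1\le\dots\le t_{n+1}.\tag{6}$$

In an integer solution, let $e_j=\min\{e:X_{je}=1\}$ and $e_{n+1}=n+1$. Then $S_j=t_{e_j}$ is a schedule, and every schedule arises in this way.

IEE has a binary variable $z_{jef}$ for every job $j$ and $(e,f)\in\mathcal A$, indicating that $j$ starts at $e$ and ends at $f$. Let $\Phi(t,z)=(t,X,Y)$ with

$$X_{je}=\sum_{(e',f')\in\mathcal A:\,e'\le e}z_{je'f'},\qquad Y_{jf}=\sum_{(e',f')\in\mathcal A:\,f'\le f}z_{je'f'} .$$

The constraints of IEE are $t,z\ge0$, the equations $\sum_{(e,f)}z_{jef}=1$, inequalities (3) and (5) for $\Phi(t,z)$, and

$$t_e+p_j\sum_{e\le e'<f'\le f}z_{je'f'}\le t_f\qquad\forall j\in\mathcal J,\ (e,f)\in\mathcal A.\tag{7}$$

For each model, $P(\cdot)$ denotes the polyhedron of its LP-relaxation.

### 2.1 Relationship between SEE and IEE

**Theorem 1.** $\Phi(P(IEE))=P(SEE)$.

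*Proof.* The inclusion $\subseteq$ is Theorem 2 of Tesch (2017). For the converse, let $(t,X,Y)\in P(SEE)$. We couple starts and ends monotonically, as in the Fréchet–Hoeffding bound. Let $z_{jef}$ be the length of

$$(X_{j,e-1},X_{je}]\cap(Y_{j,f-1},Y_{jf}].$$

For $f\le e$ this set is empty, because $Y_{jf}\le Y_{je}\le X_{j,e-1}$. Hence $z$ is supported on $\mathcal A$, sums to one for each job, and satisfies $\Phi(t,z)=(t,X,Y)$. The sum in (7) is the length of $(X_{j,e-1},1]\cap(0,Y_{jf}]$, which is $\max\{0,Y_{jf}-X_{j,e-1}\}$. So (7) follows from (4) and (6). $\square$

This contradicts the strict inclusion stated in Proposition 4 and Corollary 5 of Tesch (2017). The point used there has $p_2=1$, $X_{21}=1/2$, $Y_{23}=1$ and $t_2=t_3$, so it violates (4) for $(e,f)=(2,3)$. It satisfies only the weaker start time inequalities of Koné et al.

### 2.2 LP-Relaxation

Tesch determines the LP value for $\mathcal P=\emptyset$. The following bound holds for all instances.

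**Proposition 1.** *The common LP value of SEE and IEE is at most $L_P$. Their worst-case integrality gap is exactly $n$.*

*Proof.* Ignore the resources and start every job as early as possible. Let $\varphi_j(\theta)$ be the fraction of job $j$ that is processed by time $\theta$. The sum $\sum_j\varphi_j$ grows continuously from $0$ to $n$ on $[0,L_P]$. Choose $0=t_1\le\dots\le t_{n+1}=L_P$ with $\sum_j\varphi_j(t_e)=e-1$, and set

$$X_{je}=\varphi_j(t_{e+1}),\qquad Y_{je}=\varphi_j(t_e).$$

Then (1), (2) and (6) hold. Since $\sum_j(X_{je}-Y_{je})=1$ and $r_{jk}\le R_k$, we get (3). Each $\varphi_j$ has slope at most $1/p_j$, which gives (4).

Inequality (5) is clear if $X_{je}=0$ or $Y_{ie}=1$. Otherwise $i$ is unfinished at $t_e$ and $j$ has begun before $t_{e+1}$, so $Y_{je}=0$ and $X_{ie}=1$. Then $(1-Y_{ie})+X_{je}$ consists of two terms of a nonnegative sum equal to one, and (5) follows.

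By (4), the LP value is at least $\max_jp_j\ge C^*/n$. For $n$ unit jobs on one machine, $L_P=1$ and $C^*=n$. $\square$

### 2.3 Relationship to DDT

For an integer horizon $H$, the polytope $P(DDT_H)$ has variables $x_{j\tau}\ge0$ for $j\in\mathcal J^+$ and $\tau\in\{0,\dots,H\}$. With $F_j(\tau)=\sum_{\tau'\le\tau}x_{j\tau'}$, which is zero for $\tau<0$, its constraints are $F_j(H)=1$ and

$$\sum_{j\in\mathcal J}r_{jk}\big(F_j(\tau)-F_j(\tau-p_j)\big)\le R_k\qquad\forall k\in\mathcal R,\ \tau\in\{0,\dots,H\}\tag{8}$$

$$F_j(\tau)\le F_i(\tau-p_i)\qquad\forall(i,j)\in\mathcal P^+,\ \tau\in\{0,\dots,H\}.\tag{9}$$

The mean start times are $S_j(x)=\sum_\tau\tau x_{j\tau}$. The LP value $LP(DDT_H)$ is the minimum of $S_{n+1}(x)$.

We will pass between distributions and random variables in both directions. Given distribution functions $F_j$ on the nonnegative integers, their *quantile coupling* is $b_j=\min\{b:F_j(b)\ge u\}$, with one common $u$ uniform in $(0,1]$. Then $b_j$ has distribution $F_j$. If $F_j(b)\le F_i(b-\ell)$ for all $b$, then $b_i+\ell\le b_j$ for every $u$. The next lemma gives the other direction.

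**Lemma 1.** *Let $\hat S_j$, $j\in\mathcal J^+$, be random variables in $[0,H]$ for a real $H$. Assume that $\hat S_i+p_i\le\hat S_j$ always holds for $(i,j)\in\mathcal P^+$, and that*

$$\sum_{j\in\mathcal J}r_{jk}\Pr[\hat S_j<\theta\le\hat S_j+p_j]\le R_k\qquad\forall k\in\mathcal R,\ \theta\in\mathbb R.\tag{10}$$

*Then some $x\in P(DDT_{\lfloor H\rfloor})$ satisfies $\mathbb E\hat S_j-1\le S_j(x)\le\mathbb E\hat S_j$ for all $j$.*

*Proof.* Let $x_{j\tau}=\Pr[\lfloor\hat S_j\rfloor=\tau]$. Processing times are integers, so rounding down preserves the precedence constraints, and (9) holds. Moreover, $\lfloor\hat S_j\rfloor\le\tau<\lfloor\hat S_j\rfloor+p_j$ is equivalent to $\hat S_j<\tau+1\le\hat S_j+p_j$. Hence (10) gives (8). $\square$

**Proposition 2.** *For every $H\ge T^*$ we have $L_P\le LP(DDT_H)\le T^*\le\min\{C^*,L_P+B\}$.*

*Proof.* Inequalities (9) imply $S_i(x)+p_i\le S_j(x)$, which gives the first bound. A point of $P(DDT_{T^*})$, padded with zeros, lies in $P(DDT_H)$, which gives the second. Lemma 1 applied to an optimal schedule gives $T^*\le C^*$. Finally, delay all earliest start times by one common amount that is uniform in $[0,B]$. If $B>0$, job $j$ is then active at any given time with probability at most $p_j/B$. So (10) holds, and Lemma 1 gives $T^*\le L_P+B$. The case $B=0$ is trivial. $\square$

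Thus the LP value of IEE never exceeds that of DDT, a comparison that Tesch leaves open.

Tesch also adds time bound inequalities (52)–(55) and energetic inequalities (57) to IEE. By his Lemmas 7 and 8, they raise the LP value to at least $L$, and $L\ge T^*/2$ by Proposition 2.

This factor is tight. Take two unit jobs with demands $R$ and $1$ on a resource of capacity $R$, so that $T^*=C^*=2$. For horizon $2$, the time windows $[0,2]$ cannot be narrowed. The added inequalities then read

$$Y_{jf}\le t_f\le2,\qquad 0\le t_e\le1+X_{j,e-1},\qquad \sum_jr_j\sum_{e\le e'<f'\le f}z_{je'f'}\le R(t_f-t_e).$$

These and the constraints of IEE hold for $z_{j12}=z_{j23}=1/2$ and $t_e=(e-1)(1+1/R)/2$. The value of this point is $1+1/R$.

## 3 Grid Event-Based Model

Fix a rational horizon $T\ge\max_jp_j$ and an accuracy $0<\varepsilon\le1/4$. Let

$$N=\lceil4/\varepsilon\rceil,\qquad\eta=1/N,\qquad m=5N^2,\qquad\delta=T/m,\qquad\Lambda=\eta T .$$

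Note that $\eta\Lambda=5\delta$. The model locates events and jobs on the grid $0,\delta,\dots,m\delta$ and checks the resources on sliding windows of length $\Lambda$.

Two intervals of lengths $p$ and $\ell$ whose midpoints are at distance $d$ overlap in length

$$g(p,\ell,d)=\max\Big\{0,\ \min\Big\{p,\ \ell,\ \frac{p+\ell}2-d\Big\}\Big\}.$$

This function is nonincreasing in $d$. For $j\in\mathcal J$, $b\in\{0,\dots,m\}$ and $a\in\mathbb Z$ define

$$c_{jba}=g\big(p_j,\ \Lambda,\ |b\delta+p_j/2-a\delta|+\delta\big).$$

If job $j$ starts within distance $\delta$ of $b\delta$, it spends at least $c_{jba}$ time units in the window centered at $a\delta$. This is the minimum overlap used in energetic reasoning (Baptiste et al. 1999).

GEE has the variables and constraints of SEE. In addition, it has continuous variables $V_{eb}$ for $e\in\mathcal E$ and $G_{jb}$ for $j\in\mathcal J^+$, where $b\in\{0,\dots,m\}$. They are the distribution functions of the grid position of event $e$ and of the start of job $j$. We set $G_{jb}=0$ for $b<0$ and write

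$$S_j=\delta\sum_{b=0}^{m-1}(1-G_{jb}).$$

The additional constraints are

$$0\le V_{e0}\le\dots\le V_{em}=1,\quad0\le G_{j0}\le\dots\le G_{jm}=1\qquad\forall e\in\mathcal E,\ j\in\mathcal J^+\tag{11}$$

$$t_{n+1}=S_{n+1},\qquad t_e=\delta\sum_{b=0}^{m-1}(1-V_{eb})\qquad\forall e\in\mathcal E\tag{12}$$

$$X_{je}+V_{eb}-1\le G_{jb}\le X_{j,e-1}+V_{eb}\qquad\forall j\in\mathcal J,\ e\in\mathcal E,\ 0\le b\le m\tag{13}$$

$$G_{jb}\le G_{i,\,b-\lfloor d_{ij}/\delta\rfloor}\qquad\forall i\prec j,\ 0\le b\le m\tag{14}$$

$$\sum_{j\in\mathcal J}r_{jk}\sum_{b=0}^mc_{jba}(G_{jb}-G_{j,b-1})\le R_k\Lambda\qquad\forall k\in\mathcal R,\ -m\le a\le3m.\tag{15}$$

Constraints (11) and (12) express each event time as the mean of a distribution on the grid. By (13), a job inherits the distribution of its start event. Inequalities (14) are precedence constraints. They are imposed on all pairs $i\prec j$, so that rounding errors do not add up along paths. Inequalities (15) bound the energy in each window. Their coefficients vanish for all other integers $a$, so they hold for every $a\in\mathbb Z$.

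Altogether, GEE adds $\mathcal O(n/\varepsilon^2)$ variables and $\mathcal O((n^2+|\mathcal R|)/\varepsilon^2)$ constraints to SEE. None of the new variables is required to be integer.

**Lemma 2.** *The integer solutions of GEE project exactly onto the integer solutions of SEE with $t_{n+1}\le T$. In each of them, $S_j=t_{e_j}$ for all $j\in\mathcal J^+$.*

*Proof.* In GEE we have $t_{n+1}\le m\delta=T$. If $X$ is binary, then (13) with $e=e_j$ gives $G_{jb}=V_{e_jb}$, and so $S_j=t_{e_j}$.

Conversely, take an integer solution of SEE with $t_{n+1}\le T$. Let $u$ be uniform in $[0,1)$. For $e\le n+1$, the variable $\beta_e=\lfloor t_e/\delta+u\rfloor$ lies in $\{0,\dots,m\}$ and has mean $t_e/\delta$. Set

$$V_{eb}=\Pr[\beta_e\le b],\qquad G_{jb}=\Pr[\beta_{e_j}\le b].$$

Then (11) and (12) hold. Since $\beta_e$ is nondecreasing in $e$, we have $G_{jb}\ge V_{eb}$ for $e\ge e_j$ and $G_{jb}\le V_{eb}$ for $e\le e_j$. The remaining cases of (13) are trivial.

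For $i\prec j$ we have $t_{e_j}\ge t_{e_i}+d_{ij}$. Hence $\beta_{e_j}\ge\beta_{e_i}+\lfloor d_{ij}/\delta\rfloor$, which gives (14).

Finally, $|\delta\beta_{e_j}-t_{e_j}|\le\delta$. So the inner sum in (15) is at most the time that $j$ actually spends in the window. The schedule uses at most $R_k\Lambda$ units of energy there, which gives (15). $\square$

### 3.1 Relationship to DDT

DDT limits the load at every time, whereas (15) limits only averages, and only for approximate job positions. Jobs may be far shorter than $\delta$ or far longer than $\Lambda$, and a resource may have no spare capacity to absorb an error. We therefore combine two familiar devices, time stretching (Afrati et al. 1999) and random delays (Shmoys et al. 1994). The next lemma shows that a suitable ratio between the two compensates the error for all job lengths at once.

**Lemma 3.** *Let $\mu=1-\eta$ and $\lambda=(1-\eta)/(1+\eta)$. If $p,\ell,d,d'\ge0$ and $d\le d'+\eta\ell/2$, then*

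$$g(\lambda p,\mu\ell,d')\le\mu\,g(p,\ell,d).$$

*Proof.* Let $\gamma=\min\{\lambda p,\ \mu\ell,\ (\lambda p+\mu\ell)/2-d'\}$. Clearly $\gamma\le\mu p$ and $\gamma\le\mu\ell$. Averaging the first and third terms with weights $\eta$ and $\mu$ gives

$$\gamma\le\lambda p\,\frac{1+\eta}2+\mu\Big(\frac\ell2-\frac{\eta\ell}2-d'\Big)\le\mu\Big(\frac{p+\ell}2-d\Big).$$

Taking positive parts proves the claim. $\square$

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and $T\ge\max_jp_j$. For every point of $P(GEE)$ there is an $x\in P(DDT_{\lfloor(1+\varepsilon)T\rfloor})$ with*

$$S_j-1\le S_j(x)\le S_j+\varepsilon T\qquad\forall j\in\mathcal J^+.$$

*Proof.* We construct random start times that satisfy the assumptions of Lemma 1.

*Repairing the precedence constraints.* Let $(b_j)$ be the quantile coupling of the distribution functions $G_j$, and let $\bar S_j=\delta b_j$. Then $\bar S_j\in[0,T]$ and $\mathbb E\bar S_j=S_j$. By (14), $\bar S_j\ge\bar S_i+d_{ij}-\delta$ whenever $i\prec j$. Therefore

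$$Z_j=\max\Big\{\bar S_j,\ \max_{i\prec j}(\bar S_i+d_{ij})\Big\}$$

satisfies $\bar S_j\le Z_j\le\bar S_j+\delta$. For $(i,j)\in\mathcal P^+$ we have $d_{ij}\ge p_i$, and $d_{hj}\ge d_{hi}+p_i$ for all $h\prec i$. Hence $Z_i+p_i\le Z_j$.

*Delaying and stretching.* Let $\xi$ be uniform in $[0,\mu\Lambda]$ and independent of $(b_j)$. Define $\hat S_j$ by

$$\lambda\,(\hat S_j+p_j/2)=Z_j+p_j/2+\xi .$$

For $(i,j)\in\mathcal P^+$, the midpoint of $j$ under $Z$ exceeds that of $i$ by at least $(p_i+p_j)/2$. This difference is multiplied by $1/\lambda>1$, so $\hat S_i+p_i\le\hat S_j$.

We have $Z_j+p_j/2\le Z_{n+1}\le T+\delta$. Since $\eta\le1/5$, we also have $1/\lambda-1\le2.5\eta$, $\xi/\lambda\le1.2\eta T$ and $\delta\le\eta T/25$. Consequently

$$0\le\hat S_j-\bar S_j\le\delta+2.5\eta(T+\delta)+1.2\eta T\le4\eta T\le\varepsilon T.\tag{16}$$

*Resource constraints.* Fix $\theta\in\mathbb R$. Let $\theta'=\lambda\theta-\mu\Lambda/2$, and choose $a\in\mathbb Z$ with $|a\delta-\theta'|\le\delta/2$. The choice of $a$ depends only on $\theta$.

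The event $\hat S_j<\theta\le\hat S_j+p_j$ says that $\lambda\theta-\xi$ lies in an interval of length $\lambda p_j$ with midpoint $Z_j+p_j/2$. The variable $\lambda\theta-\xi$ is uniform on an interval of length $\mu\Lambda$ with midpoint $\theta'$. Conditional on the quantile coupling, the event therefore has probability

$$\frac{g(\lambda p_j,\mu\Lambda,d')}{\mu\Lambda},\qquad\text{where }d'=|Z_j+p_j/2-\theta'|.$$

For $d=|b_j\delta+p_j/2-a\delta|+\delta$, the triangle inequality gives

$$d\le d'+\tfrac52\delta=d'+\eta\Lambda/2.$$

By Lemma 3, the conditional probability is at most $c_{jb_ja}/\Lambda$. Taking expectations and using (15), we obtain

$$\sum_{j\in\mathcal J}r_{jk}\Pr[\hat S_j<\theta\le\hat S_j+p_j]\le\frac1\Lambda\sum_{j\in\mathcal J}r_{jk}\sum_{b=0}^mc_{jba}(G_{jb}-G_{j,b-1})\le R_k .$$

This is (10). By (16), all $\hat S_j$ lie in $[0,(1+\varepsilon)T]$ and $S_j\le\mathbb E\hat S_j\le S_j+\varepsilon T$. Lemma 1 completes the proof. $\square$

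**Corollary 1.** *If $(1+\varepsilon)T<T^*$, then $P(GEE)$ is empty. Otherwise the LP value of GEE is at least $LP(DDT_{\lfloor(1+\varepsilon)T\rfloor})-\varepsilon T$.*

### 3.2 Relationship to IEE

**Corollary 2.** *The projection of $P(GEE)$ onto $(t,X,Y)$ is contained in $\Phi(P(IEE))\cap\{t_{n+1}\le T\}$. The inclusion is strict for $n\ge3$ unit jobs on one machine with $T=n$. There the LP values are $1$ for IEE and at least $(n+2)/4$ for GEE.*

*Proof.* The inclusion follows from Theorem 1. In the example, IEE has value $1$ by Proposition 1. For DDT, summing (8) gives $\sum_{j\in\mathcal J}F_j(\tau-1)\le\tau$. By (9), $F_{n+1}(\tau)\le\tau/n$, and so

$$S_{n+1}(x)\ge\sum_{\tau=0}^{n-1}(1-\tau/n)=(n+1)/2.$$

Now apply Corollary 1 with $\varepsilon\le1/4$. $\square$

Theorem 2 uses only the constraints on the variables $G$. It therefore remains true if (11)–(15) are added to IEE through $\Phi$, together with any further valid inequalities.

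### 3.3 LP-Relaxation

A disjunction over the makespan removes the need to choose a horizon. It also lets a single LP approximate the destructive bound.

**Theorem 3.** *For every instance and every rational $0<\varepsilon\le1/4$, one can construct, in time polynomial in the input length and $1/\varepsilon$, a MIP with the following properties.*

1. *It has $\mathcal O(n^2/\varepsilon+n/\varepsilon^3)$ variables, and its binary variables are those of SEE.*
2. *Its relaxation projects into $P(SEE)=\Phi(P(IEE))$, and its integer optimum is $C^*$.*
3. *Its LP value is at least $(1-\varepsilon)T^*$, and hence at least $(1-\varepsilon)LP(DDT_H)$ for every $H\ge T^*$.*

*Proof.* Let $\varepsilon'=\varepsilon/2$ and $K=\lceil1/\varepsilon'\rceil$. Set $T_i=(1+i\varepsilon')L$ for $0\le i\le K$, and $T_{K+1}=\max\{T_K,\sum_jp_j\}$. For $1\le i\le K+1$, let $P_i$ be $P(GEE)$ with horizon $T_i$ and accuracy $\varepsilon'$, intersected with $t_{n+1}\ge T_{i-1}$.

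We describe the convex hull of $P_1\cup\dots\cup P_{K+1}$ by the formulation of Balas (1998), which uses one scaled copy of each system. The systems bound all their variables, so empty sets $P_i$ do no harm. We require the aggregated variables $X,Y$ to be binary. This gives property 1.

By convexity, the relaxation projects into $P(SEE)$, so every integer solution gives a schedule. Since $L\le C^*\le\sum_jp_j$, Lemma 2 places an optimal schedule in some $P_i$. This gives property 2.

If $i\le K$ and $P_i\ne\emptyset$, then Corollary 1 shows that every point of $P_i$ satisfies

$$T^*\le(1+\varepsilon')T_i\le(1+\varepsilon')^2\,T_{i-1}\le(1+\varepsilon')^2\,t_{n+1}.$$

On $P_{K+1}$ we have $t_{n+1}\ge2L\ge T^*$ by Proposition 2. As $(1+\varepsilon')^{-2}\ge1-\varepsilon$, property 3 follows. $\square$

## 4 Size of Strong Formulations

Fix an instance, an integer horizon $T$ and $0\le\varepsilon\le1/4$. We call a polyhedron $Q\subseteq\mathbb R^{\mathcal J^+}$ an *$\varepsilon$-relaxation* if it has two properties:

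- it contains every schedule of makespan at most $T$;
- for each $S\in Q$, some $x\in P(DDT_{\lfloor(1+\varepsilon)T\rfloor})$ satisfies $\|S-S(x)\|_\infty\le\varepsilon T+1$.

The *size* of $Q$ is the least number of inequalities in a linear system of which $Q$ is an affine image. By Lemma 2 and Theorem 2, the start times of GEE form an $\varepsilon$-relaxation.

### 4.1 A Finer Grid

If the grid may grow with $n$, a simpler rounding gives a linear dependence on $1/\varepsilon$.

**Proposition 3.** *For $\varepsilon>0$ there is an $\varepsilon$-relaxation of size $\mathcal O((n+|\mathcal P|+|\mathcal R|)\,n/\varepsilon)$.*

*Proof.* Here let $\delta=\varepsilon T/n$. Let $P'$ be the DDT polytope for the processing times $p'_j=\lfloor p_j/\delta\rfloor+1$, $j\in\mathcal J$, and the horizon $H=\lfloor n/\varepsilon\rfloor+n$. Let $Q$ consist of all $S$ with $\|S-\delta S(x')\|_\infty\le\varepsilon T$ for some $x'\in P'$. It has the stated size.

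Given a schedule $S$ of makespan at most $T$, rank the jobs by start time with ranks $\pi_j\in\{0,\dots,n\}$. Set $a_j=\lfloor S_j/\delta\rfloor+\pi_j\le H$. For $i\in\mathcal J$, the inequality $S_i+p_i\le S_j$ implies $a_i+p'_i\le a_j$. So $a$ respects the precedence constraints for $p'$. Moreover, jobs that run together under $a$ overlap pairwise under $S$, and hence at a common time. Thus $a$ is a schedule for $p'$. Since $|\delta a_j-S_j|\le n\delta$, we get $S\in Q$.

Conversely, let $(a_j)$ be the quantile coupling of some $x'\in P'$. The variables $\hat S_j=\delta a_j$ lie in $[0,(1+\varepsilon)T]$ and respect the precedence constraints, because $\delta p'_j\ge p_j$. Inequality (10) at $\theta$ follows from (8) for $x'$ at $\tau=\lceil\theta/\delta\rceil-1$. Now apply Lemma 1. $\square$

### 4.2 Hard Instances

Our instances use the usual digit encoding for subset sum, and the view of a time-indexed solution as a flow (van den Akker et al. 2000).

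Let a set $I$ of items be partitioned into groups $I_0,\dots,I_{K-1}$ of at least two items each. The items have weights $\omega_j\in\mathbb Z_{\ge0}$, and $\Omega\in\mathbb Z_{\ge0}$ is a target. A *selection* is the incidence vector of a set with one item from each group and total weight $\Omega$. Choose an integer $W$ larger than $\Omega$ and all $K\omega_j$. Let $U=W(K+1)^K$ and define

$$p_j=\omega_j+W(K+1)^s+U\quad(j\in I_s),\qquad A=\Omega+W\sum_{s=0}^{K-1}(K+1)^s+KU,\qquad M=\sum_{j\in I}p_j .$$

Then $U\le p_j\le2U$ and $A<(K+1)U\le M$.

The instance has one resource of capacity one. Each item is a job of demand one. There is also a chain $j_1\prec j_2\prec j_3$ with lengths $A,\ D,\ M-A$ and demands $0,1,0$, where $D\ge1$ is an integer parameter. The horizon is $T=M+D$.

**Lemma 4.** *For every selection $y$ there is a schedule $S$ of makespan $T$ with*

$$|S_j-D(1-y_j)|\le M\qquad\forall j\in I.\tag{17}$$

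*For every $x\in P(DDT_T)$ there is a convex combination $y$ of selections such that $S=S(x)$ satisfies (17).*

*Proof.* The items of a selection have total length $A$. Conversely, consider a multiset of items of total length $A$. It has at most $K$ elements, so its weight is less than $W$. Reducing modulo $W$ shows that the weight is $\Omega$. Comparing digits in base $K+1$ then shows that each group occurs exactly once. So the multiset is a selection.

Given a selection, run the chain without idle time. Put the selected items into $[0,A)$ and the others into $[A+D,T)$. Selected items start in $[0,M]$ and the others in $[D,D+M]$, which gives (17).

Now let $x\in P(DDT_T)$. The chain has length $T$, so (9) forces $j_2$ to start at $A$. By (8), the items run only in the $M$ time units of $[0,A)\cup[A+D,T)$. Their total length is $M$, so (8) is tight in all these time units.

For $\tau<A$, regard $x_{j\tau}$ as the flow on an arc from $\tau$ to $\tau+p_j$. The total flow across each cut between $\tau$ and $\tau+1$ is one, so this is a unit flow from $0$ to $A$. Decompose it into paths. Each path is a multiset of items of total length $A$, and hence a selection. So $y_j=F_j(A-1)$ defines a convex combination of selections. Job $j$ starts in $[0,M]$ with probability $y_j$ and in $[D,D+M]$ otherwise, which gives (17). $\square$

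**Proposition 4.** *Unless $P=NP$, no polynomial-time algorithm constructs for every instance an LP whose value lies between $LP(DDT_H)$ and $C^*$, where $H=\sum_jp_j$. This holds even for one resource of capacity one.*

*Proof.* Given an instance of Subset Sum, form one group for each number. It contains an item of that weight and an item of weight zero. Let $D=1$. If a selection exists, then $C^*=T$.

If none exists, then $P(DDT_T)=\emptyset$ by Lemma 4. The chain forces $F_{n+1}(T-1)=0$ on $P(DDT_H)$. So a point of value at most $T$ would have $F_{n+1}(T)=1$ and would lie in $P(DDT_T)$. Hence $LP(DDT_H)>T$. Comparing the value of the constructed LP with $T$ therefore decides Subset Sum. $\square$

### 4.3 Lower Bound

Superpolynomial size bounds are known for knapsack and subset sum polytopes (Pokutta and Van Vyve 2013; Avis and Tiwary 2015) and for makespan scheduling (Tiwary et al. 2020). We need a bound in terms of $T$ that tolerates perturbed start times. We obtain it by adapting the induction of Kaibel and Weltge (2015) to a large alphabet.

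Let $[q]=\{0,\dots,q-1\}$, and let $\Gamma\subseteq[q]\times[q]$ contain no product of two sets of size $\kappa$. For $a,c\in[q]^h$, let $\Delta(a,c)$ be the number of $i$ with $(a_i,c_i)\notin\Gamma$. A *rectangle* is a product of two subsets of $[q]^h$. For a rectangle $C$, let $n_0(C)$ and $n_1(C)$ count its pairs with $\Delta=0$ and $\Delta=1$.

**Lemma 5.** *Every rectangle satisfies $n_0(C)\le(2\kappa q)^h+q^2(2\kappa)^h\,n_1(C)$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Call the $2q$ rows and columns of $\Gamma$ *stars*. Each star is a product set, and each element of $\Gamma$ lies in two stars. For a star $Z$, let $C_Z$ be the set of pairs of length $h-1$ that extend to a pair of $C$ with last coordinate in $Z$. This is a rectangle.

Write $n_1(C)=n'+n''$, where $n'$ counts the pairs whose last coordinate lies outside $\Gamma$. Then $\sum_Zn_1(C_Z)\le2n''$.

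Fix a pair of length $h-1$ with $\Delta=0$. The last coordinates that extend it to a pair of $C$ form a product $E_1\times E_2$.

- If this product is not contained in $\Gamma$, it contributes at most $q^2$ to $n_0(C)$ and at least one to $n'$.
- If it is nonempty and contained in $\Gamma$, one factor has fewer than $\kappa$ elements. It then contributes at most $\kappa(|E_1|+|E_2|)$ to $n_0(C)$. Here $|E_1|+|E_2|$ is the number of stars $Z$ for which $C_Z$ contains the fixed pair.

Summing over the fixed pairs and applying the induction hypothesis gives

$$n_0(C)\le q^2n'+\kappa\sum_Zn_0(C_Z)\le q^2n'+(2\kappa q)^h+q^2(2\kappa)^hn''.\qquad\square$$

**Theorem 4.** *Let $0<\alpha<1$ and $\sigma>0$. There are instances with one resource of capacity one and arbitrarily large horizons $T$ such that, for every $\varepsilon<1/T$, each $\varepsilon$-relaxation has size at least $n^\sigma T^{1-\alpha}$. There are also such instances on which this size is $2^{\Omega(\sqrt n)}$.*

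*Proof.* Let $h,q\ge2$ and $\kappa=\lceil2\log_2q\rceil$. A uniformly random subset of $[q]\times[q]$ has at least $q^2/2$ elements with probability at least $1/2$. The expected number of $\kappa\times\kappa$ products in it is at most $(q^\kappa/\kappa!)^22^{-\kappa^2}\le1/4$. So we can fix a set $\Gamma$ as above with $|\Gamma|\ge q^2/2$.

*The items.* Let $\beta=2hq$ and $K=h(h+1)/2$. The groups are of two kinds, with $u,v\in[q]$:

- for $1\le i\le h$, the items $(i,u)$ of weight $(h-1)(q-1-u)\beta^{i-1}$;
- for $1\le i<i'\le h$, the items $(i,i',u,v)$ of weight $u\beta^{i-1}+v\beta^{i'-1}$.

Thus $|I|\le Kq^2$. Let $\Omega=(h-1)(q-1)\sum_i\beta^{i-1}$ and $W=K\beta^h$.

Pick one item from each group. Let $u_i$ be the value picked in group $i$, and let $u_{ii'}$ be the value that the item picked for the pair $\{i,i'\}$ gives to $i$. No carries occur in base $\beta$. So the choice is a selection exactly when $\sum_{i'\ne i}u_{ii'}=(h-1)u_i$ for all $i$. In particular, every $a\in[q]^h$ defines a *consistent* selection $y^a$, with $u_{ii'}=u_i=a_i$.

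*Valid inequalities.* Let $\Pi(y)$ be the linear function with coefficient $-(h-1)u^2$ at $(i,u)$ and $u^2+v^2$ at $(i,i',u,v)$. As in the convexity argument of Behrend (1946), on a selection it equals $\sum_i\sum_{i'\ne i}(u_{ii'}-u_i)^2$. So it is zero on consistent selections and at least one on all others.

Let $\psi$ be the indicator function of the complement of $\Gamma$. Following Fiorini et al. (2015), define for $c\in[q]^h$

$$f_c(y)=1-\sum_{i,u}\psi(u,c_i)\,y_{(i,u)}+2\sum_{i<i'}\sum_{u,v}\psi(u,c_i)\psi(v,c_{i'})\,y_{(i,i',u,v)}+h\,\Pi(y).$$

Then $f_c(y^a)=(1-\Delta(a,c))^2$, and $f_c\ge1-h+h>0$ on all other selections. The coefficients of $f_c$ have absolute value at most $h^2q^2$. Hence $f_c$ has Lipschitz constant at most $\Theta=Kh^2q^4$ in the maximum norm. Set

$$\nu=q^2(2\kappa)^h,\qquad\rho=\frac1{4h\nu},\qquad D=\frac{\Theta(M+2)}\rho .$$

Let $Q$ be an $\varepsilon$-relaxation of size $r$ with $\varepsilon<1/T$, so that $\lfloor(1+\varepsilon)T\rfloor=T$. Write $y(S)_j=1-S_j/D$ for $j\in I$. For $S\in Q$, Lemma 4 shows that $y(S)$ is within $(M+2)/D$ of a convex combination of selections. Therefore $f_c(y(S))+\rho\ge0$ on $Q$.

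Let $S^a\in Q$ be the schedule that Lemma 4 gives for $y^a$. The slack matrix $\Sigma(a,c)=f_c(y(S^a))+\rho$ satisfies

$$(1-\Delta)^2\le\Sigma\le(1-\Delta)^2+2\rho\le h^2 .$$

*Counting.* By the factorization theorem of Yannakakis (1991), in the form for nested polyhedra of Braun et al. (2015), $\Sigma$ is a sum of at most $r+1$ nonnegative matrices of rank one. Each has entries at most $h^2$. It is therefore $h^2$ times a convex combination of indicator matrices of possibly empty rectangles.

We now use hyperplane separation, as in Rothvoss (2017). Lemma 5 gives

$$\sum_{\Delta=0}\Sigma-\nu\sum_{\Delta=1}\Sigma\le(r+1)\,h^2(2\kappa q)^h .$$

There are $|\Gamma|^h$ pairs with $\Delta=0$ and at most $h|\Gamma|^h$ pairs with $\Delta=1$. So the left side is at least $|\Gamma|^h(1-2\rho\nu h)=|\Gamma|^h/2$. It follows that

$$r+1\ge\frac1{2h^2}\Big(\frac q{4\kappa}\Big)^h.$$

For fixed $h$ and $q\to\infty$, we have $r\ge q^{h-o(1)}$, $n=\mathcal O(q^2)$ and $M=\mathcal O(q^{h+2})$. Hence $T\le q^{h+8+o(1)}$. Choosing $h>(2\sigma+8)/\alpha$ proves the first claim.

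For the second claim, fix $q=128$ and let $h\to\infty$. Then $q/(4\kappa)>2$ and $n=\mathcal O(h^2)$. $\square$

Taking $\varepsilon=1/(2T)$ and comparing with Proposition 3 determines the exponent.

**Corollary 3.** *Every instance has $\varepsilon$-relaxations of size $\mathrm{poly}(n,|\mathcal R|)/\varepsilon$. For no $\alpha>0$ does size $\mathrm{poly}(n,|\mathcal R|)/\varepsilon^{1-\alpha}$ suffice for all instances, horizons and accuracies.*

## 5 Conclusion

The strongest known event-based models SEE and IEE coincide, and their relaxations give no more than the critical path bound. For each fixed accuracy, linearly many additional continuous variables bring SEE within that accuracy of the time-indexed relaxation. Exact domination of DDT at polynomial size is impossible in the space of start times. For the makespan bound alone, no efficient construction achieves it unless $P=NP$.

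Our guarantees are relative to DDT, not to the integer optimum. We have not tested GEE computationally, and its grid of about $80/\varepsilon^2$ points is chosen for the worst case. It remains open whether $\mathcal O(n/\varepsilon)$ additional variables suffice, which would combine the advantages of Theorem 2 and Proposition 3.

## References

1. Afrati, F., et al. (1999). Approximation schemes for minimizing average weighted completion time with release dates. *Proceedings of FOCS*, 32-43.
2. van den Akker, J. M., Hurkens, C. A. J., Savelsbergh, M. W. P. (2000). Time-indexed formulations for machine scheduling problems: column generation. *INFORMS Journal on Computing*, 12(2), 111-124.
3. Artigues, C. (2017). On the strength of time-indexed formulations for the resource-constrained project scheduling problem. *Operations Research Letters*, 45(2), 154-159.
4. Artigues, C., Brucker, P., Knust, S., Koné, O., Lopez, P., Mongeau, M. (2013). A note on "Event-based MILP models for resource-constrained project scheduling problems". *Computers & Operations Research*, 40(4), 1060-1063.
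5. Avis, D., Tiwary, H. R. (2015). On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153, 95-115.
6. Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 3-44.
7. Baptiste, P., Le Pape, C., Nuijten, W. (1999). Satisfiability tests and time-bound adjustments for cumulative scheduling problems. *Annals of Operations Research*, 92, 305-333.
8. Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 331-332.
9. Boland, N., Clement, R., Waterer, H. (2016). A bucket indexed formulation for nonpreemptive single machine scheduling problems. *INFORMS Journal on Computing*, 28(1), 14-30.
10. Braun, G., Fiorini, S., Pokutta, S., Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3), 756-772.
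11. Christofides, N., Alvarez-Valdés, R., Tamarit, J. M. (1987). Project scheduling with resource constraints: a branch and bound approach. *European Journal of Operational Research*, 29(3), 262-273.
12. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), Article 17.
13. Hall, L. A., Schulz, A. S., Shmoys, D. B., Wein, J. (1997). Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22(3), 513-544.
14. Kaibel, V., Weltge, S. (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53, 397-401.
15. Klein, R., Scholl, A. (1999). Computing lower bounds by destructive improvement: an application to resource-constrained project scheduling. *European Journal of Operational Research*, 112(2), 322-346.
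16. Koné, O., Artigues, C., Lopez, P., Mongeau, M. (2011). Event-based MILP models for resource-constrained project scheduling problems. *Computers & Operations Research*, 38(1), 3-13.
17. Pokutta, S., Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41(4), 347-350.
18. Pritsker, A. A. B., Watters, L. J., Wolfe, P. M. (1969). Multiproject scheduling with limited resources: a zero-one programming approach. *Management Science*, 16(1), 93-108.
19. Riedler, M., Jatschka, T., Maschler, J., Raidl, G. R. (2017). An iterative time-bucket refinement algorithm for a high resolution resource-constrained project scheduling problem. Technical Report AC-TR-17-001, TU Wien.
20. Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), Article 41.
21. Shmoys, D. B., Stein, C., Wein, J. (1994). Improved approximation algorithms for shop scheduling problems. *SIAM Journal on Computing*, 23(3), 617-632.
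22. Tesch, A. (2017, 2020). A polyhedral study of event-based models for the resource-constrained project scheduling problem. ZIB Report 17-79 (2017); journal version in *Journal of Scheduling*, 23 (2020), 233-251.
23. Tiwary, H. R., Verdugo, V., Wiese, A. (2020). On the extension complexity of scheduling polytopes. *Operations Research Letters*, 48(4); arXiv:1902.10271.
24. Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 441-466.
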